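# A Constant Time Local Approximation Scheme for Everywhere-Dense Min $k$SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for fixed $k$ and $\varepsilon$, a $(1+\varepsilon)$-approximate assignment for everywhere-dense Min $k$SAT can be found in randomized constant time, given random access to the formula. The assignment is implicit: the value of a variable is recovered in constant average time. For Min Eq with minimum degree $\delta n$, the same task takes time $\Theta(1)$, $\Theta(n)$ or $\Theta(n^2)$ according as $\delta$ is above, equal to or below $1/2$. On every such instance our running time is optimal up to a constant factor.

## 1 Introduction

Approximation schemes for dense minimization problems go back to Arora, Karger and Karpinski [2]. Bazgan and Fernandez de la Vega [3] gave polynomial-time schemes for everywhere-dense Min 2SAT and Min Eq, and asked whether Min 2SAT can be handled in constant time. Their theorem was extended to every arity $k$ in [4]. The fastest schemes we know of are those of Karpinski and Schudy [10], which run in time $O(n^k)+2^{O(1/\varepsilon^2)}$ on $n$ variables and cover all everywhere-dense *fragile* problems.

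Faster algorithms are known when an additive error $\varepsilon n^k$ is allowed [5, 9, 14]. In particular, Goldreich, Goldwasser and Ron [9] compute in constant time an implicit description of a nearly maximum cut. Such an error is too large when the optimum is small. For clustering with a label on every pair, a relative error is obtained in [1] from $n\,\mathrm{polylog}\,n$ queries. In general, as observed in [10], one must read essentially the whole input to distinguish optimum 0 from optimum 1, and the term $O(n^k)$ was considered optimal for this reason.

That obstacle concerns reporting the optimum value. We show that a nearly optimal *assignment* for everywhere-dense Min $k$SAT can be found in randomized time $2^{O(1/\varepsilon^2)}$, independent of $n$, with no additive error. This answers the question of [3] for implicit solutions. Each variable is then evaluated in constant average time, so the whole assignment can be written down in time $O(n)$ instead of $O(n^k)$.

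More generally, we attach a number $\sigma\ge opt$ to each everywhere-dense instance of a fragile problem. For fixed $\varepsilon$ we reduce the time of [10] to $O(n^k/(\sigma+1))$. For problems defined by one fragile Boolean relation applied to literals, such as Min Eq, we prove a matching lower bound on every instance. This kind of optimality is called instance optimality in [8]. Our main tool is a procedure which repairs a roughly correct assignment in constant time, with a loss proportional to the optimum.

Several ingredients are borrowed. Exhaustive sampling and the distinction between large and small optima come from [2, 3]. Clear variables and repeated greedy steps come from [10], whose algorithm we also call on a sample of constant size. Our treatment of large optima follows [9] (see also [11, 14]). We use the hashing method of [7] and a stopping rule like that of [6].

## 2 Preliminaries

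**Fragile Problems.** Fix $k\ge2$ and a finite domain $D$ with $|D|\ge2$. Following [10], a relation $R\subseteq D^k$ is *fragile* if no two of its members differ in exactly one coordinate. A *fragile problem* is given by a finite list of such relations. An instance is a set of constraints on $V=\{1,\dots,n\}$, each applying a listed relation to $k$ distinct variables. Thus a $k$-set carries at most $r$ constraints, where $r$ is a constant. The value $m(x)$ of an assignment $x\in D^V$ is the number of violated constraints. We write $x^*$ for an optimal assignment and $opt=m(x^*)$.

**Dense Instances.** A $k$-set is *occupied* if it carries a constraint. For $0<\delta<1$, an instance is *everywhere-$\delta$-dense* if each variable lies in at least $\delta n^{k-1}/(k-1)!$ occupied sets. For $k=2$, this says that the graph of occupied pairs has minimum degree at least $\delta n$. Counting occurrences, as in [3], changes $\delta$ only by a constant factor.

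Throughout, the problem and $\delta$ are fixed, hidden constants may depend on them, and $0<\varepsilon\le1/2$.

**Local Schemes.** An algorithm knows $n$ and reads the instance by *probes*. A probe returns the constraints on a chosen $k$-set. A probe, a uniform random choice from a range of $O(\log n)$-bit integers, and a standard arithmetic or bit operation on such integers each take one step.

An *implicit assignment* $y$ is a deterministic program which, given $v$, probes the instance and returns $y_v$ (compare [9, 13]). Its *access time* is its number of steps, averaged over $v\in V$. An explicit table is a special case.

A *local scheme* with running time $T$ is a randomized algorithm for which, on every everywhere-$\delta$-dense instance, the following hold together with probability at least $3/4$:

1. it stops within $T$ steps and outputs an implicit assignment $y$;
2. the access time of $y$ is bounded by a function of $\varepsilon$ alone;
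3. $m(y)\le(1+\varepsilon)opt$.

Here $T$ may depend on $\varepsilon$ and on the instance.

**The Rival Value.** Let $d(x,y)$ be the fraction of variables on which $x$ and $y$ differ. Let $H$ be the group of permutations of $D$ which, applied to all coordinates, preserve each listed relation. Then $m(hx)=m(x)$ for $h\in H$, and $d_H(x,y)=\min_{h\in H}d(x,hy)$ satisfies the triangle inequality. Put
$$\theta=\frac{\delta}{r},\qquad \rho=\frac{\theta}{16k}.$$
The *rival value* of an instance is
$$\sigma=\min\{\max(m(x),m(y)) : d_H(x,y)\ge\rho\}.$$
Such pairs exist: take a constant assignment and a balanced two-valued one. Clearly $opt\le\sigma=O(n^k)$.

**Boolean Problems.** Each nonempty fragile relation $P\subseteq\{0,1\}^k$ defines the following fragile problem.

Min($P$)

*Input:* A set of constraints $P(l_1,\dots,l_k)$, where the $l_i$ are literals of distinct variables.

*Solution:* An assignment $x\in\{0,1\}^V$.

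*Value:* The number of constraints violated by $x$.

For $P=\{(0,\dots,0)\}$ this is Min $k$SAT, the minimization of the number of satisfied clauses. For the set of tuples of odd weight it is Min E$k$-Lin2, also called Nearest Codeword. Its case $k=2$ is Min Eq, the minimization of the number of true equivalences $l_1\equiv l_2$. Complementation belongs to $H$ exactly when it preserves $P$.

## 3 The Results

We begin with the answer to the question of [3].

**Theorem 1.** *For every $k\ge2$ and $\delta>0$, everywhere-$\delta$-dense* Min $k$SAT *has a local scheme with running time $2^{O(1/\varepsilon^2)}$. The number of probes and the access time are $\varepsilon^{-O(1)}$.*

This is a consequence of the next theorem, whose algorithm need not know $\sigma$.

**Theorem 2.** *Every fragile problem has, on everywhere-$\delta$-dense instances, a local scheme with access time $\varepsilon^{-O(1)}$ and running time*
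$$O\!\left(\min\left\{n^k,\ \frac{n^k}{\varepsilon^{12}(\sigma+1)}\right\}\right)+2^{O(1/\varepsilon^2)}.$$
*The number of probes obeys the same bound with $\varepsilon^{-O(1)}$ as its last term.*

**Theorem 3.** *Fix a nonempty fragile $P\subseteq\{0,1\}^k$, $\delta>0$ and $\Lambda\ge1$. There is $\kappa>0$ with the following property. Suppose that, on every everywhere-$\delta$-dense instance of* Min($P$)*, an algorithm outputs with probability at least $3/4$ an implicit assignment of value at most $\Lambda\cdot opt$. Let $I$ be any such instance with $\sigma+1\le\kappa n^k$. Then, with probability greater than $1/4$, the run on $I$ either makes more than $\kappa n^k/(\sigma+1)$ probes, or outputs a program which makes on average more than $\kappa n^k/(\sigma+n)$ probes per variable.*

A constant access time excludes the second alternative as soon as $n^k/(\sigma+1)$ exceeds a suitable constant. Hence every local scheme for Min($P$) takes time $\Omega(n^k/(\sigma+1))$ on each everywhere-$\delta$-dense instance. For fixed $\varepsilon$, this matches Theorem 2.

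**Corollary 1.** *For fixed $\varepsilon$, the best worst-case running time of a local scheme on everywhere-$\delta$-dense instances is:*

1. *for* Min Eq*, $\Theta(1)$ if $\delta>1/2$, $\Theta(n)$ if $\delta=1/2$, and $\Theta(n^2)$ if $\delta<1/2$;*
2. *for* Min E$k$-Lin2*, $\Theta(1)$ if $\delta>1/2$ and $\Theta(n^k)$ if $\delta<1/2$;*
3. *for* Min($P$) *with $P$ fragile and $|P|\ge2$, $\Theta(n^k)$ if $\delta$ is small enough.*

Thus Min $k$SAT is the only problem Min($P$) with a constant-time local scheme at every density.

**Remark.** Theorem 1 cannot also report an approximate value. The formula with all clauses $x_i\vee x_j$ has optimum 0, and one hidden clause $\neg x_u\vee\neg x_v$ makes the optimum positive. Detecting it takes $\Omega(n^2)$ probes. The averaging in the definition of access time is also necessary:

**Proposition 1.** *Let $\delta<1/2$ and let $n$ be large. Suppose that an algorithm makes at most $n/8$ probes and that its output program makes at most $\frac12\log_2n$ probes for every variable. Then it does not achieve any finite ratio with probability $3/4$ on all everywhere-$\delta$-dense instances of* Min 2SAT.

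We prove Theorem 2 by combining an algorithm for large optima (Lemma 3) with one for small optima (Lemma 6). The second rests on the repair procedure (Lemma 5). Theorem 1 and the lower bounds come last.

## 4 The Proofs

A *partial assignment* may give the value $\bot$ (undefined) to some variables. For $e\in V^k$ and a partial assignment $z$, let $p(e,z)\in[0,1]$ be $1/r$ times the number of constraints on the entries of $e$ that $z$ violates. We set $p(e,z)=0$ if an entry of $e$ is repeated or undefined. Write $z[v\leftarrow a]$ for $z$ with $v$ set to $a$. With $e\in V^k$ and $J\in V^{k-1}$ uniform, define
$$c(x)=\mathbb E_e\,p(e,x)=\frac{k!\,m(x)}{r\,n^k},\qquad b_z(v,a)=\mathbb E_J\,p\big((v,J),z[v\leftarrow a]\big).$$
Then $c(x)=\mathbb E_v\,b_x(v,x_v)$. Put $c^*=c(x^*)$.

The entries of $(v,J)$ form an occupied set with probability at least $\delta$. By fragility, every assignment $x$ therefore satisfies
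$$b_x(v,a)+b_x(v,a')\ge\theta\qquad(a\ne a').\tag{1}$$

For a partial assignment $z$, let $d(z,x)$ count undefined variables as differences. Let $d'(z,x)$ be the fraction of variables where $z$ is defined and differs from $x$. A union bound over the entries of $J$ gives
$$|b_z(v,a)-b_x(v,a)|\le k\,d(z,x),\qquad b_z(v,a)\le b_x(v,a)+k\,d'(z,x).\tag{2}$$

A *sample* $S$ of size $s$ is a sequence of $s$ independent uniform tuples $J$. Let $b_z^S(v,a)$ be the average over $S$ corresponding to $b_z(v,a)$. For fixed $z$ it is an unbiased estimate with variance at most $1/s$. It depends on $z$ only through the variables occurring in $S$. Let $\mathrm{Best}(z,S)$ be the assignment giving each $v$ a value which minimizes $b^S_z(v,\cdot)$. Ties are always broken by a fixed order on $D$.

**Lemma 1.** *For any instance and any assignments $x,y$,*
$$c(y)\le c(x)+k\,\mathbb E_v\big[b_x(v,y_v)-b_x(v,x_v)\big]+k^3d(x,y)^2.$$

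*Proof.* For $e=(v_1,\dots,v_k)$ consider
$$p(e,y)-p(e,x)-\sum_{i=1}^k\big(p(e,x[v_i\leftarrow y_{v_i}])-p(e,x)\big).$$
This is at most $k$. It vanishes unless $x$ and $y$ differ on at least two entries of $e$, which has probability at most $\binom k2d(x,y)^2$. Average over $e$, noting that $p$ does not depend on the order of the entries. ∎

Call $v$ *clear* for $x$ if $b_x(v,x_v)\le\theta/16$. The fraction of variables which are not clear is at most $16c(x)/\theta$.

**Lemma 2.** *Let $x,z$ be assignments with $d(z,x)\le2\rho$, and let $S$ be a sample of size $s$. Then $\mathbb E\,d(\mathrm{Best}(z,S),x)=O(c(x)+1/s)$.*

*Proof.* If $v$ is clear, (1) and (2) give $b_z(v,x_v)\le3\theta/16$ and $b_z(v,a)\ge13\theta/16$ for $a\ne x_v$. By Chebyshev's inequality, $v$ receives a value other than $x_v$ with probability $O(1/s)$. The remaining variables form a fraction $O(c(x))$. ∎

### 1. First algorithm (large optimum)

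We use the following result.

**Theorem A** (Karpinski and Schudy [10, Theorem 2]). *For a fixed fragile problem and fixed $\delta>0$, a randomized algorithm finds a $(1+\varepsilon)$-approximate assignment of an everywhere-$\delta$-dense instance in time $O(n^k)+2^{O(1/\varepsilon^2)}$.*

By keeping the best of a constant number of runs, we may assume that it succeeds with probability at least $0.99$.

Let $t$ be an integer, and let $V_1,\dots,V_t$ be the residue classes of $V$ modulo $t$.

1. Draw $g=t^6$ independent uniform variables $u_1,\dots,u_g$, and give up if two coincide. Read the instance induced on $U=\{u_1,\dots,u_g\}$, and let $c_U$ denote the function $c$ of this instance. Apply Theorem A to it, with density $\delta/2$ and accuracy $\varepsilon/2$, obtaining $\xi^0\in D^U$.
2. For $i=1,\dots,t$, draw a sample $S_i$ of size $t^2$ from $U^{k-1}$. Define $y$ on all of $V_i$ to be $\mathrm{Best}(\xi^{i-1},S_i)$. Obtain $\xi^i$ from $\xi^{i-1}$ by using the values of $y$ on $U\cap V_i$.
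3. Return $y$ and $\hat c=c_U(y)$.

The program for $y$ stores the tuples of each $S_i$ with their labels under $\xi^{i-1}$. Its access time is $O(t^2)$. The algorithm makes $t^{O(1)}$ probes and takes time $t^{O(1)}+2^{O(1/\varepsilon^2)}$.

**Lemma 3.** *If $t$ exceeds a suitable constant and $n\ge t^{18}$, then with probability at least $0.95$,*
$$|c(y)-\hat c|\le2/t\qquad\text{and}\qquad\hat c\le(1+\varepsilon/2)c^*+O(1/t).$$

*Proof.* The $u_i$ are distinct except with probability $t^{-6}$.

Let $F:V^j\to[0,1]$, with $j\le k$, be a function which may depend on the $u_i$ for $i$ in a fixed set of at most $kt^3$ indices. We claim that the average of $F(u_{i_1},\dots,u_{i_j})$ over all index tuples is within $2/t$ of the average of $F$ on $V^j$, except with probability $2\exp(-2t^4/k^2)$.

To see this, condition on the variables with the fixed indices. A fraction at most $(k^2+k^2t^3)/g\le1/t$ of the index tuples contain a fixed or repeated index. So the expectation of the first average is within $1/t$ of the second. Changing one remaining $u_i$ changes the first average by at most $k/g$. The bounded differences inequality [12] proves the claim.

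Apply the claim to the following functions:

- the indicators of the $t$ classes;
- for each $i\le g$, the indicator of the tuples $J$ such that $(u_i,J)$ is occupied;
- $p(\cdot,x^*)$;
- $p(\cdot,y)$, for each of the at most $(g|D|)^{kt^3}$ choices of indices and labels for the entries of $S_1,\dots,S_t$.

There are $\exp(O(t^3\log t))$ functions in all. Hence, with probability at least $0.99$, the $u_i$ are distinct, each class contains at most $3g/t$ of them, and the induced instance is everywhere-$\delta/2$-dense. On the same event, $|c_U-c|\le2/t$ at $x^*$ and at every possible output $y$. Fix such a $U$. With probability at least $0.99$,
$$c_U(\xi^0)\le(1+\varepsilon/2)(c^*+2/t).$$

Now apply Lemma 1, in the induced instance, to $\xi^{i-1}$ and $\xi^i$. They differ only on $U\cap V_i$, which is a fraction at most $3/t$ of $U$. For $v$ in this set, the bracket in Lemma 1 is at most twice the largest error of the $|D|$ estimates made for $v$. This error has expectation $O(1/t)$. So $c_U(\xi^i)-c_U(\xi^{i-1})$ is bounded by a nonnegative variable of expectation $O(1/t^2)$. Summing over $i$ and using Markov's inequality, we get $\hat c=c_U(\xi^t)\le c_U(\xi^0)+O(1/t)$ with probability at least $0.99$. ∎

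### 2. Second algorithm (small optimum)

A sample of constant size may miss all the constraints of a constant fraction of the variables. We cannot afford to guess their values, since the optimum may be 0. We therefore let a variable abstain and look at more tuples.

Given numbers $\beta(a)$ for $a\in D$, their *vote* is $\bot$ if at least two of them are below $\theta/4$. Otherwise it is the value minimizing $\beta$. Thus
$$\text{if the vote is neither }a\text{ nor }\bot,\text{ then }\beta(a)\ge\theta/4.\tag{3}$$

To keep the output short, we generate the additional tuples from four integers, by the method of [7]. Let $N=n^{k-1}\ge4$, and let $M=2^w$ satisfy $N\le M<2N$. Identify $V^{k-1}$ with $\{0,\dots,N-1\}$.

**Lemma 4.** *Let $f$ be a polynomial of degree at most 3 with independent uniform coefficients modulo $2^{7w}$. The numbers $J_i=\lfloor(f(i)\bmod2^{7w})/2^{6w}\rfloor$, $0\le i<N$, are 4-wise independent and uniform in $\{0,\dots,M-1\}$.*

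*Proof.* The values of $f$ at four distinct indices are uniform on a subgroup $G$ of $(\mathbb Z/2^{7w}\mathbb Z)^4$, the image of a Vandermonde matrix. By the adjugate formula, $G$ contains every vector whose entries are multiples of the determinant. This determinant is a nonzero integer of absolute value below $2^{6w}$. Hence $G$ contains every vector whose entries are multiples of $2^{6w}$. Adding such a vector preserves the distribution, and shifts the four numbers $J_i$ by arbitrary amounts modulo $M$. ∎

Let $\lambda$ be an integer exceeding a suitable constant, put $s=\lambda^4$, and assume $n\ge\lambda^9$. Given an assignment $z$, the procedure $\mathrm{Repair}(z)$ is as follows.

1. Draw a sample $A$ of size $s^2$, and let $z_1=\mathrm{Best}(z,A)$.
2. Draw a sample $B$ of size $s$. Compute and store $z_1$ on the variables of $B$. For $v\in V$, define $z_2(v)$ to be the vote of $b^B_{z_1}(v,\cdot)$.
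3. Draw and store $f$ as in Lemma 4. For $\ell\le N$ define
$$b^{\ell}(v,a)=\frac{M}{N\ell}\sum_{i<\ell:\ J_i<N}p\big((v,J_i),z_2[v\leftarrow a]\big).$$
4. Output the following program for $y_v$. For $\ell=s,2s,4s,\dots$, as long as $\ell\le N$, compute the vote of $b^\ell(v,\cdot)$, and return it if it is not $\bot$. If all rounds abstain, compute $b_{z_2}(v,\cdot)$ exactly and return its minimizer.

The procedure evaluates $z$ at $O(s^2)$ uniform variables and takes $O(s^3)$ further steps. Its output no longer refers to $z$. Each value of $z_2$ is computed when needed, in $O(s)$ steps.

**Lemma 5.** *Let $z$ be any assignment and let $y=\mathrm{Repair}(z)$.*

1. *With probability $1-O(1/\lambda)$, the access time of $y$ is at most $\lambda^9$.*
2. *Let $x$ be a fixed assignment with $d(z,x)\le2\rho$ and $c(x)\le\lambda^{-8}$. With probability $1-O(1/\lambda)$, we have $c(y)\le(1+2k/\lambda)c(x)$.*

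*Proof.* Given $A$ and $B$, the estimate $b^\ell(v,a)$ is an average of $\ell$ variables in $[0,2]$ which are 4-wise independent and have mean $\mu=b_{z_2}(v,a)$. Therefore
$$\mathbb E\,(b^\ell(v,a)-\mu)^2\le2\mu/\ell,\qquad\mathbb E\,(b^\ell(v,a)-\mu)^4=O(\ell^{-2}).\tag{4}$$

*Part 1.* Fix $A$. If $z_2(v)=\bot$, then two of the estimates $b^B_{z_1}(v,a)$ have sum below $\theta/2$. By (1), applied to $z_1$, and Chebyshev's inequality, this has probability $O(1/s)$. So with probability $1-O(1/\lambda)$,
$$z_2\text{ is undefined on a fraction at most }\lambda^{-3}\text{ of the variables.}\tag{5}$$
Assume (5). Applying (1) and (2) to any completion of $z_2$, we obtain for every $v$
$$b_{z_2}(v,a)+b_{z_2}(v,a')\ge\theta-2k\lambda^{-3}\ge3\theta/4\qquad(a\ne a').\tag{6}$$
Thus round $\ell$ abstains only if one of its estimates errs by at least $\theta/8$. By (4), this has probability $O(\ell^{-2})$.

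The computation following round $\ell$ costs $O(\ell s)$ steps, whether it is another round or the exact computation. The expected time for any given $v$ is therefore
$$O(s^2)+\sum_{\ell=s,2s,\dots}O(s/\ell)=O(\lambda^8).$$
Markov's inequality gives part 1.

*Part 2.* Write $c=c(x)\le s^{-2}$ and $\beta_v=b_x(v,x_v)$. The argument includes the case $c=0$, in which the nonnegative variables of expectation $O(c)$ below vanish almost surely.

By Lemma 2, $\mathbb E\,d(z_1,x)=O(s^{-2})$. As $B$ is independent of $A$, the assignments $z_1$ and $x$ agree on all variables of $B$ except with probability $O(1/s)$. When they agree, $z_2$ equals the partial assignment $\tilde z$ given by the votes of $b^B_x(v,\cdot)$. By (3) and Markov's inequality,
$$\Pr\big[\tilde z(v)\notin\{x_v,\bot\}\big]\le\Pr\big[b_x^B(v,x_v)\ge\theta/4\big]\le4\beta_v/\theta.$$
Hence $\mathbb E\,d'(\tilde z,x)\le4c/\theta$. It follows that, with probability $1-O(1/\lambda)$, we have (5), (6) and
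$$d'(z_2,x)\le\lambda c,\qquad d(z_2,x)\le2\lambda^{-3}.\tag{7}$$
Fix such $A$ and $B$, so that only $f$ remains random. Put
$$\Delta_v=\max\{0,\ b_x(v,y_v)-\beta_v\}.$$

Suppose first that $v$ is clear for $x$. By (2) and (7),
$$\mu_v:=b_{z_2}(v,x_v)\le\beta_v+k\lambda c\le\theta/8.$$
By (6), the exact computation would return $x_v$. So, by (3), $y_v\ne x_v$ implies $b^\ell(v,x_v)\ge\theta/4$ in some round. Chebyshev's inequality and (4) give
$$\mathbb E\,\Delta_v\le\Pr[y_v\ne x_v]\le\sum_{\ell=s,2s,\dots}\frac{2\mu_v/\ell}{(\theta/8)^2}=O\!\left(\frac{\beta_v+\lambda c}{s}\right).\tag{8}$$

Suppose now that $v$ is not clear. Let $Z_v$ be the maximum of $|b^\ell(v,a)-b_{z_2}(v,a)|$ over all rounds $\ell$ and all $a$. By (4),
$$\mathbb E\,Z_v\le|D|\sum_{\ell=s,2s,\dots}\sqrt{2/\ell}=O(\lambda^{-2}).$$
The value $y_v$ minimizes either some $b^\ell(v,\cdot)$ or $b_{z_2}(v,\cdot)$. So (2) gives $\Delta_v\le2Z_v+2k\,d(z_2,x)$, and $\mathbb E\,\Delta_v=O(\lambda^{-2})$ by (7).

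The variables which are not clear form a fraction $O(c)$. Combining this with (8), we find
$$\mathbb E\big[\mathbb E_v\Delta_v\big]=O(c/\lambda^2),\qquad\mathbb E\,d(x,y)=O(c).$$
With probability $1-O(1/\lambda)$, therefore, $\mathbb E_v\Delta_v\le c/\lambda$ and $d(x,y)\le\lambda c$. Lemma 1 then yields
$$c(y)\le c+kc/\lambda+k^3\lambda^2c^2\le(1+2k/\lambda)c.\qquad∎$$

It remains to find an assignment to repair. Exhaustive sampling provides a constant number of candidates, but their values may be too small to estimate. We compare them only until those that remain are close to one another. Let $s_0$ be a sufficiently large constant. The second algorithm is as follows.

1. Draw a sample $S$ of size $s_0$. For each assignment $\varphi$ of its variables, form the *candidate* $\mathrm{Repair}(\mathrm{Best}(\varphi,S))$.
2. Using a constant number of uniform variables, estimate $d_H$ for every pair of candidates to within $\rho/2$. Call a pair *close* if its estimate is at most $3\rho/2$.
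3. (The race.) Give each candidate the score 0. Repeatedly draw a uniform $e\in V^k$ and add $p(e,y)$ to the score of each candidate $y$. After each draw, eliminate one at a time the candidates whose score has reached $K=\lambda^3$. Stop as soon as the remaining candidates are pairwise close, and let $z$ be one of them.
4. Output $\mathrm{Repair}(z)$.

If the race exceeds $n^k$ steps, we abandon it. We then write out all candidates, compute their values exactly, and output the best.

**Lemma 6.** *Suppose that $c^*\le\lambda^{-8}/2$. With probability at least $0.9$, the second algorithm outputs an assignment of value at most $(1+O(1/\lambda))opt$ and access time at most $\lambda^9$, and takes time*
$$O\big(\min\{n^k,\ \lambda^{12}n^k/(\sigma+1)\}\big)+\lambda^{O(1)}.$$

*Proof.* The number of candidates is at most $|D|^{ks_0}$, independently of $\lambda$. Let $y^\circ$ be the candidate for which $\varphi$ agrees with $x^*$. By Lemma 2, $d(\mathrm{Best}(x^*,S),x^*)\le2\rho$ with probability at least $0.99$. By Lemma 5, except with a further probability $O(1/\lambda)$, all candidates have access time at most $\lambda^9$ and
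$$c(y^\circ)\le(1+2k/\lambda)c^*.$$
The estimates of step 2 are all accurate with probability at least $0.99$, by Chebyshev's inequality for each pair and each $h\in H$. Assume these events.

Imagine that the draws of step 3 continue forever. Let $T_y$ be the first draw at which the score of $y$ reaches $K$, with $T_y=\infty$ if $c(y)=0$. After $j$ draws, the score has mean $jc(y)$ and variance at most $jc(y)$. For $c(y)>0$, apply Chebyshev's inequality at $j=\lfloor(1-1/\lambda)K/c(y)\rfloor$ and at $j=\lceil(1+1/\lambda)K/c(y)\rceil$. Except with probability $O(\lambda^2/K)=O(1/\lambda)$, all candidates of positive value satisfy
$$(1-1/\lambda)\frac K{c(y)}\le T_y\le(1+2/\lambda)\frac K{c(y)}.\tag{9}$$
Assume this too.

*The value.* If the race is abandoned, the output is at least as good as $y^\circ$. Otherwise there are two cases.

(a) The candidate $y^\circ$ remains at the end. Then $d(z,hy^\circ)\le2\rho$ for some $h\in H$. Put $x=hy^\circ$.

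(b) The candidate $y^\circ$ was eliminated. Then $T_z\ge T_{y^\circ}$, so (9) gives $c(z)\le(1+O(1/\lambda))c(y^\circ)$. Put $x=z$.

In both cases $d(z,x)\le2\rho$ and $c(x)\le(1+O(1/\lambda))c^*\le\lambda^{-8}$. Step 4 uses fresh randomness, so Lemma 5 gives the stated value and access time, except with probability $O(1/\lambda)$.

*The time.* Steps 2 and 4 evaluate candidates only at uniform variables. So steps 1, 2 and 4 take time $\lambda^{O(1)}$ with probability at least $0.99$. The race, together with the exact computation if it is needed, takes time $O(n^k+n\lambda^9)=O(n^k)$. This settles the case $\sigma=0$.

Let $\sigma\ge1$. Whenever a draw is made, two remaining candidates are not close, and so have $d_H\ge\rho$. One of them has value at least $\sigma$. By (9), there are $O(Kn^k/\sigma)$ draws. A draw takes expected time $O(\lambda^9)$, so this many draws take time $O(\lambda^{12}n^k/\sigma)$, except with probability $0.01$. If the race is abandoned, then $n^k$ is itself within this bound, and so is the exact computation.

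The failure probabilities add up to at most $0.04+O(1/\lambda)\le0.1$. ∎

*Proof of Theorem 2.* Let $\lambda=\lceil C/\varepsilon\rceil$ for a sufficiently large constant $C$, and let $t=\lambda^{10}$. If $n<t^{18}$, read the whole instance and use Theorem A. Otherwise run the first algorithm, and assume the conclusions of Lemma 3.

If $\hat c\ge\lambda^{-8}/4$, output its assignment $y$. In this case $c^*\ge\lambda^{-8}/16$, and so
$$c(y)\le(1+\varepsilon/2)c^*+O(\lambda^{-10})\le(1+\varepsilon)c^*.$$
If $\hat c<\lambda^{-8}/4$, then $c^*\le c(y)\le\lambda^{-8}/2$. Run the second algorithm and apply Lemma 6. The total failure probability is at most $0.15$. ∎

*Proof of Theorem 1.* If $x_v\ne y_v$, every clause containing $v$ is satisfied by $x$ or by $y$. Hence
$$m(x)+m(y)\ge\delta\,d(x,y)\,n^k/k!.\tag{10}$$
Thus $\sigma\ge\delta\rho n^k/(2\,k!)$, and Theorem 2 applies. ∎

**Remark.** Clauses on fewer than $k$ variables, which are allowed in [3], can be ignored by the algorithm. Let $m$ count only the clauses of full length, and let $x$ be optimal for the whole formula. If $m(y)\le(1+\varepsilon)m(x)$, then by (10) $x$ and $y$ differ on $O(m(x)/n^{k-1})$ variables. Each of these lies in $O(n^{k-2})$ short clauses, so the additional loss is $O(m(x)/n)$. This is at most $\varepsilon m(x)$ unless $n=O(1/\varepsilon)$, in which case exhaustive search suffices.

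### 3. Lower bounds

*Proof of Theorem 3.* Call a run on $I$ *cheap* if neither alternative of the theorem occurs. Suppose that the run is cheap with probability at least $3/4$. Take a pair of assignments attaining $\sigma$. Every assignment is at $d_H$-distance at least $\rho/2$ from one of them. So there is a fixed $x$ with $m(x)\le\sigma$ such that, with probability at least $3/8$, the run is cheap and its output $y$ has $d_H(x,y)\ge\rho/2$.

Put $\alpha=(\rho/8)^k$ and $g=\lceil48\Lambda/\alpha\rceil(\sigma+1)$. Form $I'$ by adding $g$ independent random constraints to $I$, as follows. Choose a uniform tuple of $k$ distinct variables and a uniform $a\in P$, and choose the signs so that the literals evaluate to $a$ under $x$. A constraint already present is simply kept. The instance $I'$ is everywhere-$\delta$-dense and has optimum at most $\sigma$.

Fix random choices of the algorithm for which the run on $I$ is cheap and $d_H(x,y)\ge\rho/2$. We may assume $n\ge4k/\rho$, since $\kappa n^k\ge1$ and $\kappa$ is small. We first show that $y$ violates each added constraint with probability at least $\alpha$. Let $W$ be the set where $x$ and $y$ differ, so that $|W|\ge\rho n/2$.

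- Suppose $|W|\le(1-\rho/2)n$. With probability at least $(\rho/4)^k$, exactly one chosen variable is in $W$. Then $y$ violates the constraint, by fragility.
- Suppose $|W|>(1-\rho/2)n$. Then complementation is not in $H$, so the complement of some $a\in P$ lies outside $P$. With probability at least $\alpha$, this $a$ is chosen and all $k$ variables are in $W$.

By Chebyshev's inequality, $y$ violates at least $\alpha g/2$ of the $g$ constraints, except with probability $4/(\alpha g)\le1/12$.

Let $e_1,\dots,e_g$ be their $k$-sets, which are independent and uniform. The run on $I$ probes one of them with probability $O(\kappa)$, where the constant may now depend on $\Lambda$. If it probes none, the run on $I'$ outputs the same program.

Let $Q_v$ be the collection of sets that this program probes when it evaluates $v$ on $I$. Let $\tau\le\kappa n^k/(\sigma+n)$ be the average of $|Q_v|$. Call an index $i$ *spoiled* if one of the following holds:

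- $e_i=e_j$ for some $j\ne i$;
- $e_j\in Q_v$ for some $j\ne i$ and some $v\in e_i$;
- $e_i\in Q_v$ for some $v$.

The probability that $i$ is spoiled is at most
$$\frac{g+gk\tau+n\tau}{\binom nk}=O(\kappa).$$
If $i$ is not spoiled, the program returns the same values on $e_i$ for $I'$ as for $I$.

Choose $\kappa$ small enough that, with probability at least $5/6$, the run probes no $e_i$ and at most $\alpha g/4$ indices are spoiled. Then, with probability at least $3/4$, the output on $I'$ violates at least $\alpha g/4>\Lambda\sigma$ distinct constraints.

The distribution of $I'$ does not depend on the random choices of the algorithm. So the algorithm fails on some fixed $I'$ with probability at least $\frac38\cdot\frac34>\frac14$, a contradiction. ∎

*Proof of Corollary 1.* By Theorems 2 and 3, it suffices to find the order of the smallest possible $\sigma+1$.

Consider Min E$k$-Lin2. Let $d_H(x,y)\ge\rho$, and let $W$ be the set where $x$ and $y$ differ. An equation whose variables meet $W$ in an odd number of places is violated by $x$ or by $y$. If $k$ is even, complementation is in $H$, so we may assume $|W|\le n/2$. For either parity of $k$, a uniform $J$ then has an even number of entries in $W$ with probability
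$$\tfrac12\big(1+(1-2|W|/n)^{k-1}\big)\ge\tfrac12.$$
For $v\in W$, the tuple $(v,J)$ is thus both occupied and odd with probability at least $\delta-1/2$. Hence
$$m(x)+m(y)\ge\rho(\delta-1/2)n^k/k!,$$
and $\sigma=\Omega(n^k)$ when $\delta>1/2$.

If $\delta<1/2$, take a set $W$ of size $\lfloor n/2\rfloor$. Impose $\sum_{v\in e}x_v=0\pmod2$ on every $k$-set $e$ with $|e\cap W|$ even. For large $n$, this instance is everywhere-$\delta$-dense. Both the zero assignment and the indicator of $W$ have value 0, so $\sigma=0$.

Let $k=2$ and $\delta=1/2$. Every vertex of a set $W$ with $|W|\le n/2$ has a neighbor outside $W$, so $\sigma\ge\rho n/2$. Conversely, take two cliques of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Add $O(n)$ edges so that each vertex has at least two neighbors in the other clique, and require equality along every edge. This instance is everywhere-$\frac12$-dense, and the same two assignments show that $\sigma=O(n)$.

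Finally, let $a\ne a'$ belong to $P$. Split $V$ into $2k$ nearly equal parts $X_1,\dots,X_k,Y_1,\dots,Y_k$, and impose $P$ on all tuples of $\prod X_i$ and of $\prod Y_i$. For $\delta\le(4k)^{1-k}$ and $n\ge2k$, this instance is everywhere-$\delta$-dense. Give $X_i$ the value $a_i$, and give the parts $Y_i$ either the values $a_i$ or the values $a'_i$. The two assignments have value 0. They agree on some part and differ on another, and each part has size at least $n/(4k)\ge\rho n$. So $\sigma=0$. ∎

*Proof of Proposition 1.* Choose $x\in\{0,1\}^V$ uniformly. On each pair, independently with probability $1/2$, put the clause that $x$ falsifies. With probability $1-o(1)$, the formula is everywhere-$\delta$-dense and $x$ is its only assignment of value 0.

Put $q=\lfloor\frac12\log_2n\rfloor$. By cutting off longer computations, we may assume that the probe bounds hold on all formulas. Fix the random choices of the algorithm and run it. Then repeatedly evaluate a new variable $v$ which lies in no pair probed so far. This can be done $\Omega(n/\log n)$ times.

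Condition on all earlier probe answers and on the values under $x$ of the variables already evaluated. Consider how the evaluation of $v$ would go if all pairs containing $v$ were empty. It would probe at most $q$ such pairs, and its answer would be independent of $x_v$. These pairs really are empty with probability at least $2^{-q}$, independently of $x_v$. So the actual answer differs from $x_v$ with probability at least $2^{-q-1}\ge1/(2\sqrt n)$.

The output therefore equals $x$ with probability at most $\exp(-\Omega(\sqrt n/\log n))=o(1)$. ∎

## 5 Open problems

We have not tried to optimize the polynomials in $1/\varepsilon$. How many probes does Theorem 1 really need, as a function of $\varepsilon$ and $\delta$?

The proof of Theorem 3 uses the freedom to negate variables. Which quantity replaces $\sigma$ in a tight bound for an arbitrary fragile problem? Does everywhere-dense Bisection admit a similar bound when the two sides are output explicitly?

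## References

1. N. Ailon, R. Begleiter and E. Ezra, *Active learning using smooth relative regret approximations with applications*, arXiv:1110.2136.
2. S. Arora, D. Karger and M. Karpinski, *Polynomial time approximation schemes for dense instances of NP-hard problems*, Proc. of 27th STOC, 1995, 284–293.
3. C. Bazgan and W. Fernandez de la Vega, *A polynomial time approximation scheme for dense Min 2Sat*, Proc. of FCT 1999, LNCS 1684, 91–99.
4. C. Bazgan, W. Fernandez de la Vega and M. Karpinski, *Polynomial time approximation schemes for dense instances of minimum constraint satisfaction*, Random Structures and Algorithms 23 (2003), 73–91.
5. F. Bonchi, D. García-Soriano and K. Kutzkov, *Local correlation clustering*, arXiv:1312.5105.
6. P. Dagum, R. Karp, M. Luby and S. Ross, *An optimal algorithm for Monte Carlo estimation*, SIAM Journal on Computing 29 (2000), 1484–1496.
7. M. Dietzfelbinger, *Universal hashing and k-wise independent random variables via integer arithmetic without primes*, Proc. of STACS 1996, LNCS 1046, 569–580.
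8. R. Fagin, A. Lotem and M. Naor, *Optimal aggregation algorithms for middleware*, Journal of Computer and System Sciences 66 (2003), 614–656.
9. O. Goldreich, S. Goldwasser and D. Ron, *Property testing and its connection to learning and approximation*, Journal of the ACM 45 (1998), 653–750.
10. M. Karpinski and W. Schudy, *Linear time approximation schemes for the Gale-Berlekamp game and related minimization problems*, Proc. of 41st STOC, 2009, 313–322; arXiv:0811.3244.
11. C. Mathieu and W. Schudy, *Yet another algorithm for dense max cut: go greedy*, Proc. of 19th SODA, 2008, 176–182.
12. C. McDiarmid, *On the method of bounded differences*, Surveys in Combinatorics, 1989, 148–188.
13. R. Rubinfeld, G. Tamir, S. Vardi and N. Xie, *Fast local computation algorithms*, Proc. of ICS 2011, 223–238.
14. G. Yaroslavtsev, *Going for speed: sublinear algorithms for dense r-CSPs*, arXiv:1407.7887.
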